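\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{hyp}{Hypothesis}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\E{\mathbf{E}}
\def\Prob{\mathbf{P}}
\def\one{\mathbf{1}}
\def\calX{\mathcal{X}}
\def\calZ{\mathcal{Z}}
\def\calT{\mathcal{T}}
\def\calH{\mathcal{H}}
\def\Lip{\mathrm{Lip}_1}

\title{On the Sharp Threshold for the Existence of the Wasserstein GAN Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wasserstein GANs are trained with a formula that expresses the gradient of the $1$-Wasserstein loss through an optimal critic. The formula is justified when the generated distribution $\mu_\theta$ has a density, and it can fail at every parameter when $\mu_\theta$ is a Dirac mass. We determine how singular $\mu_\theta$ may be in $\R^d$, $d\geq2$, when the target is arbitrary. We first construct a smooth generator, with a uniform target and an affine loss, such that $\mu_\theta(B(x,r))\leq Cr^{d-1}/|\log r|$ and yet, for every parameter and every optimal critic, the sample gradient is undefined with probability close to one. We then prove that the formula holds for almost every parameter and every optimal critic as soon as the logarithm is raised to a power larger than one. The weaker envelope formula, in which the derivative stays outside the expectation, has a different threshold: it holds under the bound $o(r^{d-1})$, and it can fail under the bound $O(r^{d-1})$ even if no Lipschitz hypersurface carries mass. Neither failure occurs for the quadratic cost.
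\end{abstract}

\section{Introduction}

A generative model turns latent noise into samples, and its parameters are fitted by descending a discrepancy between the generated distribution and the data. The generated distribution is often singular, so the existence of the derivatives used in this descent has to be checked.

\paragraph{Wasserstein GAN.}
In the Wasserstein GAN (WGAN) of \cite{arjovsky}, the discrepancy is the optimal transport cost for the Euclidean distance. One computes an optimal $1$-Lipschitz critic and back-propagates through it at generated samples. Theorem~3 of \cite{arjovsky} identifies the mean of these sample gradients with the gradient of the loss, provided that both are well defined.

Houdard, Leclaire, Papadakis and Rabin \cite{houdard21} showed that this proviso may never be met. For one moving Dirac mass and a two-point target, the optimal critic has a kink at the generated point for every parameter. They attribute the failure to the lack of absolute continuity, and they recover a gradient formula for $C^1$ costs with entropic regularization. Their later paper \cite{houdard23} also gives sufficient conditions for un-regularized transport to a finite target. Le \cite{le} describes the subdifferential of the loss by means of optimal plans, under smoothness assumptions that exclude the Euclidean distance. The analysis of critic gradients for that distance in \cite{milne} assumes a source with a density.

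\paragraph{Differentiability of Kantorovich potentials.}
For the quadratic cost, the admissible singular measures are well understood. Potentials are semiconcave, so their kinks lie on countably many Lipschitz hypersurfaces \cite{zajicek}. It is therefore enough that the source gives no mass to such hypersurfaces \cite{gangbo}, and the exact condition is found in \cite{gigli}.

For the Euclidean distance a potential is only Lipschitz, and every singular measure admits a Lipschitz function that is non-differentiable almost everywhere \cite{alberti,dephilippis}. Optimality gives differentiability inside transport rays, and the endpoints of the rays form a Lebesgue-null set \cite{evans,caffarelli,santambrogio}. But a singular source can put all its mass on these endpoints. We are not aware of an earlier estimate of the dimension of the set of endpoints where differentiability fails. We obtain such an estimate, show that it is sharp up to the exact power of the logarithm, and deduce the corresponding thresholds for WGAN.

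\paragraph{Problem statement.}
Let $d\geq2$, let $\calX\subset\R^d$ be compact and let $\nu$ be any probability measure on $\calX$. Let $\Theta\subset\R^p$ be open, let $Z$ be a latent variable with law $\zeta$ on a Borel subset $\calZ$ of a Euclidean space, and let $g:\Theta\times\calZ\to\calX$ be Borel. We write $g_\theta=g(\theta,\cdot)$ and $\mu_\theta=g_\theta\sharp\zeta$. The following assumption is implied by the one made in \cite{arjovsky,houdard21}.

\begin{hyp}\label{hyp:lip}
For each $\theta$ there are a neighborhood $\Omega$ of $\theta$ and a $\zeta$-integrable function $L_\theta:\calZ\to\R_+$ such that $|g_{\theta'}(z)-g_\theta(z)|\leq L_\theta(z)|\theta'-\theta|$ for all $\theta'\in\Omega$ and $z\in\calZ$.
\end{hyp}

Let $\Lip$ denote the $1$-Lipschitz functions on $\R^d$. By duality \cite{santambrogio}, the loss is
\begin{equation}\label{eq:dual}
W(\theta)=\min_{\pi\in\Pi(\mu_\theta,\nu)}\int|x-y|\,d\pi=\max_{f\in\Lip}F(f,\theta),
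\end{equation}
where $\Pi(\mu_\theta,\nu)$ is the set of couplings and $F(f,\theta)=\E[f(g_\theta(Z))]-\int f\,d\nu$. A maximizer $f$ is called a \emph{Kantorovich potential} at $\theta$. This includes the $c$-transforms of the optimal semi-dual variables used in \cite{houdard21}. Every Kantorovich potential satisfies $f(x)-f(y)=|x-y|$ on the support of every optimal plan.

For such an $f$ we consider the \emph{envelope formula} studied in \cite{houdard21},
\begin{equation}\label{eq:env}
\nabla W(\theta)=\nabla_\theta F(f,\theta),
\end{equation}
and the \emph{sample formula} used for training,
\begin{equation}\label{eq:sample}
\nabla W(\theta)=\E\big[\nabla_\theta\big(f(g_\theta(Z))\big)\big].
\end{equation}
We say that a formula holds if its derivatives exist, almost surely for the one inside the expectation, and its two sides agree. Only existence is at stake, as the following known fact \cite{arjovsky,houdard21} shows.

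\begin{lemma}[Envelope theorem]\label{lem:env}
Assume Hypothesis~\ref{hyp:lip}. Let $W$ be differentiable at $\theta$ and let $f$ be a Kantorovich potential at $\theta$. If $F(f,\cdot)$ is differentiable at $\theta$, then \eqref{eq:env} holds. If $f(g(\cdot,Z))$ is almost surely differentiable at $\theta$, then \eqref{eq:env} and \eqref{eq:sample} hold.
\end{lemma}

\begin{proof}
The function $W-F(f,\cdot)$ has a minimum at $\theta$, which gives the first claim. The second follows by dominated convergence.
\end{proof}

We measure the singularity of a measure $\mu$ by the following conditions, required as $r\to0$ at $\mu$-almost every $x$:
\begin{align*}
(\mathrm D_0)\qquad&\mu(B(x,r))=o(r^{d-1}),\\
(\mathrm D_\kappa)\qquad&\mu(B(x,r))=O\big(r^{d-1}|\log r|^{-\kappa}\big),\qquad\kappa>0.
\end{align*}
Our results are summarized below. The middle column is valid for every target, and both columns concern every Kantorovich potential.

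\begin{center}
\begin{tabular}{lll}
\toprule
&holds for a.e.\ $\theta$ under&can fail for all $\theta$ under\\
\midrule
envelope formula \eqref{eq:env}&$(\mathrm D_0)$&$\mu_\theta(B(x,r))\leq Cr^{d-1}$, with no\\
&&mass on Lipschitz hypersurfaces\\
sample formula \eqref{eq:sample}&$(\mathrm D_\kappa)$, $\kappa>1$&$(\mathrm D_1)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Outline.}
Section~\ref{sec:example} builds the two counterexamples from one family of Cantor sets. Section~\ref{sec:positive} proves a covering estimate for endpoints of transport rays and derives the matching positive results. Section~\ref{sec:conclusion} discusses their scope.

\section{Case study on a Cantor-type example}\label{sec:example}

In the examples of this section the target, the generator and the loss are all regular. A Lipschitz hypersurface means the image of a Lipschitz map from $\R^{d-1}$ to $\R^d$.

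\begin{theorem}\label{thm:example}
Let $d\geq2$, $0<\eta<1$ and $\Theta=(0,1)$. There are a box $Q\subset\R^d$, a $C^\infty$ flow $(g_\theta)$ of volume-preserving diffeomorphisms of $Q$, and two latent laws on $Q$ with the following properties, where $\nu$ is uniform on $Q$. For both laws, $W$ is affine with slope at least $1-\eta$, and $\mu_\theta$ gives no mass to Lipschitz hypersurfaces. Moreover, for \textbf{every} $\theta\in\Theta$ and \textbf{every} Kantorovich potential $f$ at $\theta$:
\begin{itemize}
\item[(i)] for the first law, $\mu_\theta(B(x,r))\leq Cr^{d-1}$, and $F(f,\cdot)$ is not differentiable at $\theta$;
\item[(ii)] for the second law, $\mu_\theta(B(x,r))\leq Cr^{d-1}/|\log r|$, and with probability at least $1-\eta$ the function $f(g(\cdot,Z))$ is not differentiable at $\theta$.
\end{itemize}
The bounds hold for all $x$ and all $r\leq1/2$, with $C$ independent of $\theta$.
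\end{theorem}

The mass of a Cantor set will be transported straight down. Just above it, at many scales $r$, we place small sinks that force the potential to dip by an amount of order $r$. By the Lipschitz constraint, such a dip spreads over a region bounded by a parabola of curvature of order $1/r$. The Cantor set has to avoid all these regions and still have the prescribed size.

\subsection{A Cantor set accessible by parabolas}

We work in the plane, with coordinates $(s,t)$ and $e=(0,1)$. For $k\geq1$ let
\begin{itemize}
\item $M_k=2^{11}$ in case (i);
\item $M_k$ be the least power of two with $M_k\geq\max(2^{11},k\log k)$ in case (ii).
\end{itemize}
In both cases $M_1=2^{11}$ and $M_k\leq M_{k+1}\leq2M_k$. Define the scales
\[
w_1=1,\qquad \ell_k=\frac{w_k}{M_k^2},\qquad r_k=\frac{w_k}{M_k^3},\qquad w_{k+1}=\frac{w_k}{M_k^4}.
\]
A \emph{code} is a sequence of triples of integers $(\alpha_k,\beta_k,\gamma_k)_{k\geq1}$ with $0\leq\alpha_k<M_k^2$ and $0\leq\beta_k,\gamma_k<M_k$. We draw all these digits independently and uniformly, and set
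\begin{equation}\label{eq:digits}
S_k=\sum_{j\leq k}(\alpha_j\ell_j+\beta_jr_j+\gamma_jw_{j+1}),\qquad
T_k=\sum_{j\leq k}(M_j\alpha_j+\gamma_j)\ell_j .
\end{equation}
The digit $\beta_k$ does not affect the height, so it creates horizontal rows of pieces spaced by $r_k$. The digit $\gamma_k$ stacks these rows with the larger spacing $\ell_k$.

Let $(S,T)$ be the limit of $(S_k,T_k)$, let $m$ be its law, and let $K$ be the set of its values over all codes. Then $K=\supp m$, and $K$ contains all the points $(S_k,T_k)$. The first sum in \eqref{eq:digits} is a mixed-radix expansion. Hence $S$ is uniform on $[0,1]$, and $S_k$ is uniform on $w_{k+1}\Z\cap[0,1)$ and determines the first $k$ triples. The $j$-th term of the second sum is at most $M_jw_j-\ell_j\leq M_jw_j-M_{j+1}w_{j+1}$. Therefore $K\subset[0,1]\times[0,M_1]$ and
\begin{equation}\label{eq:tails}
0\leq S-S_k\leq w_{k+1},\qquad 0\leq T-T_k\leq M_{k+1}w_{k+1}\leq2r_k .
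\end{equation}

\begin{lemma}\label{lem:size}
If $k\geq2$ and $r_k\leq r<r_{k-1}$, every axis-parallel square of side $r$ has $m$-measure at most $12r/M_k$.
\end{lemma}

\begin{proof}
We count the choices of the first $k$ triples that allow $(S,T)$ to lie in the square. Its horizontal side meets at most two intervals of the grid $r_{k-1}\Z$. This leaves at most two choices for all the digits up to and including $\beta_{k-1}$. Given them, \eqref{eq:tails} confines $\gamma_{k-1}\ell_{k-1}$ to an interval of length $r+2r_{k-1}<\ell_{k-1}$, so $\gamma_{k-1}$ is determined.

Next, $(M_k\alpha_k+\gamma_k)\ell_k$ lies in a given interval of length $r+2r_k\leq3r$, which leaves at most $1+3r/\ell_k$ pairs $(\alpha_k,\gamma_k)$. For each pair, $\beta_kr_k$ lies in a given interval of length $r+w_{k+1}\leq2r$, which leaves at most $\min(M_k,3r/r_k)$ values of $\beta_k$. As $\ell_k=M_kr_k$, there are at most
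\[
2\left(\frac{3r}{r_k}+\frac{3r}{\ell_k}M_k\right)=\frac{12r}{r_k}
\]
choices in total. Each has probability $w_{k+1}=r_k/M_k$.
\end{proof}

We now single out the pieces that lie in a top row and far from the edges. For $k\geq2$ consider the events
\begin{align*}
A_k&=\big\{\gamma_k=M_k-1,\ \ \tfrac14M_k\leq\beta_k<\tfrac34M_k,\ \ \tfrac14M_k^2\leq\alpha_k<\tfrac34M_k^2\big\},\\
B_k&=\big\{\dist(S_k,w_i\Z)<\sqrt{w_iw_k}\ \text{ for some }i<k\big\}.
\end{align*}
A code is \emph{exposed at level $k$} if it belongs to $A_k\setminus B_k$. This depends only on its first $k$ triples. The events $A_k$ are independent. Since $\sqrt{w_iw_k}$ is a multiple of $w_{k+1}$, we have
\begin{equation}\label{eq:proba}
\Prob(A_k)=\frac1{4M_k},\qquad \Prob(B_k)\leq\sum_{i<k}2\sqrt{\frac{w_k}{w_i}}\leq\frac3{M_{k-1}^2}.
\end{equation}

\begin{lemma}\label{lem:parabola}
Consider a code exposed at level $k$ and an arbitrary code, marked with primes. Then
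\[
T_k'-T_k\leq36\,(S'-S_k)^2/r_k .
\]
\end{lemma}

\begin{proof}
If the two codes share their first $k-1$ triples and $\alpha_k'=\alpha_k$, then $T_k'\leq T_k$ because $\gamma_k$ is maximal. Otherwise let $j\leq k$ be the first index at which the triples differ, and put $\delta=|S'-S_k|$. We have $\delta\geq(|\alpha_j'-\alpha_j|-1)\ell_j$. Using \eqref{eq:tails} and $2r_j\leq\ell_j$, we get
\begin{equation}\label{eq:rise}
T_k'-T_k\leq T_j'+2r_j-T_j\leq M_j\ell_j\big(|\alpha_j'-\alpha_j|+1\big)\leq M_j\delta+2M_j\ell_j .
\end{equation}
We claim that $\delta\geq\ell_k/4$ and $M_j\ell_j\leq16\delta^2/r_k$.

If $j=k$, then $\alpha_k'\neq\alpha_k$, and the condition on $\beta_k$ gives $\delta\geq\ell_k/4$. The claim follows since $M_k\ell_k=\ell_k^2/r_k$.

If $j<k$, then $S'$ lies outside the open interval $(S_j,S_j+w_{j+1})$. Hence
\[
\delta\geq\dist(S_k,w_{j+1}\Z)\geq\tfrac14\sqrt{w_{j+1}w_k}\geq\ell_k/4 .
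\]
The middle inequality comes from the condition on $\alpha_k$ when $j+1=k$, and from the exclusion of $B_k$ when $j+1<k$. The claim follows since $M_j\ell_j=M_j^3w_{j+1}\leq w_{j+1}w_k/r_k$.

Finally $M_j\delta\leq\ell_k\delta/r_k\leq4\delta^2/r_k$, and \eqref{eq:rise} gives the result.
\end{proof}

To each choice of the first $k$ triples that is exposed at level $k$ we attach a \emph{sink} $b=(S_k,T_k+3r_k)$ of level $k$. Its depth is $\rho_b=r_k/200$, and $\Delta_b$ is the closed disc with center $b$ and radius $\rho_b/4$. We define the $1$-Lipschitz function
\begin{equation}\label{eq:f0}
f_0(x)=\min\Big(e\cdot x,\ \inf_b\big[e\cdot b-\rho_b+|x-b|\big]\Big).
\end{equation}

\begin{lemma}\label{lem:potential}
The discs $\Delta_b$ are pairwise disjoint and lie in $[0,1]\times[0,M_1+1]$. We have $f_0(x)=e\cdot x$ on $K\cup\{t\leq0\}$, and $f_0(x)=e\cdot b-\rho_b+|x-b|$ on $\Delta_b$.
\end{lemma}

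\begin{proof}
The inclusion follows from $\dist(S_k,w_k\Z)\geq w_k/4$ and $0\leq T_k\leq M_1$. The function $\varphi_b(x)=|x-b|-e\cdot(x-b)$ is nonnegative and $2$-Lipschitz, and
\[
f_0(x)=e\cdot x-\sup_b\big(\rho_b-\varphi_b(x)\big)_+ .
\]
Fix a sink $b$ of level $k$ and write $x-b=(\delta,h)$. If $\rho>0$ and $h\leq\delta^2/(2\rho)-\rho/2$, then $(\rho+h)^2\leq\delta^2+h^2$, so $\varphi_b(x)\geq\rho$. Taking $\rho=r_k/80$, we obtain
\begin{equation}\label{eq:outside}
h\leq37\delta^2/r_k-r_k\quad\Longrightarrow\quad\varphi_b(x)\geq r_k/80 .
\end{equation}
The premise holds on $\{t\leq0\}$, where $h\leq-3r_k$. It also holds on $K$, by Lemma~\ref{lem:parabola} and \eqref{eq:tails}. As $r_k/80>\rho_b$, the first identity follows.

Let $b'$ be another sink of level $k$. The abscissas of $b$ and $b'$ are distinct and congruent modulo $r_k$, so $|\delta|\geq r_k$ at $x=b'$. Lemma~\ref{lem:parabola}, applied to the triples of $b'$ followed by zeros, gives $h\leq36\delta^2/r_k$. Thus the premise of \eqref{eq:outside} holds at $b'$. A sink of level larger than $k$ lies within distance $3r_{k+1}\leq3\cdot2^{-44}r_k$ of $K$. Consequently, for every other sink $b'$ of level at least $k$,
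\[
\varphi_b\geq\frac{r_k}{80}-6\cdot2^{-44}r_k-\frac{r_k}{400}>\rho_b\qquad\text{on }\Delta_{b'} .
\]
Since $\varphi_b\leq\rho_b/2$ on $\Delta_b$, the discs are disjoint.

On $\Delta_b$, the term of $b$ in the supremum is at least $\rho_b/2$. The terms of the other sinks of level at most $k$ vanish there, by the last display with the roles exchanged. The terms of sinks of larger level are at most $r_{k+1}/200<\rho_b/2$. This proves the second identity.
\end{proof}

\subsection{The generator and its potentials}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We describe the construction for $d=2$. For $d>2$ we multiply all sets by $[0,1]^{d-2}$ and all measures by Lebesgue measure on this cube. The generator and the transport plan leave the additional coordinates unchanged, and $f_0$ ignores them.

\emph{Step 1: the model.}
Let
\[
Q=[-\varepsilon,1+\varepsilon]\times[-1-H,M_1+3],\qquad \Phi=[0,1]\times[-1-H,-1],
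\]
with $\varepsilon>0$ small and $H$ large, so that $\sigma:=H/|Q|\geq1-\eta$. Choose a smooth function $\chi$ with compact support in $(-\varepsilon,1+\varepsilon)\times(-1,M_1+3)$, equal to $1$ near $[0,1]\times[0,M_1+2]$. Let $g_\theta$ be the flow of the divergence-free field $(-\partial_t(s\chi),\partial_s(s\chi))$. It preserves area, maps $Q$ onto itself and fixes $\Phi$ pointwise. It is jointly Lipschitz on $[0,1]\times Q$, and
\begin{equation}\label{eq:translate}
g_\theta(z)=z+\theta e\qquad\text{for }z\in[0,1]\times[0,M_1+1],\ \theta\in[0,1].
\end{equation}

Split each $\Delta_b$ into a concentric disc $\Delta_b^-$ and an annulus $\Delta_b^+$ of equal areas. By Lemma~\ref{lem:potential},
\[
\zeta=\sigma m+\frac1{|Q|}\Big(\one_{Q\setminus\Phi}+\sum_b\big(\one_{\Delta_b^+}-\one_{\Delta_b^-}\big)\Big)dx
\]
is a probability measure. The measure $\mu_\theta$ is given by the same expression, with $m$ and all the sets $\Delta_b^\pm$ translated by $\theta e$.

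\emph{Step 2: the size of $\mu_\theta$.}
The absolutely continuous part has density at most $2/|Q|$, so Lemma~\ref{lem:size} gives the bound in (i). In case (ii), for $r_k\leq r<r_{k-1}$ we have $|\log r|\leq4k\log M_k\leq CM_k$, so it gives the bound in (ii) as well.

The bound in (ii) implies that $\mu_\theta$ vanishes on sets of $\sigma$-finite Hausdorff measure $\calH^{d-1}$, and in particular on Lipschitz hypersurfaces. In case (i) we use the classical criterion of two null projections \cite{mattila}. Put $M=2^{11}$. The sum $T_k$ takes at most $M^{3k}$ values. The sum $T_k-MS_k$ does not involve the digits $\alpha_j$ and takes at most $M^{2k}$ values. The tails are $O(M^{-4k})$, so the linear forms $t$ and $t-Ms$ map $K$ to null sets.

The gradient of a real Lipschitz function vanishes almost everywhere on the preimage of a null set. Hence a Lipschitz map $\R^{d-1}\to\R^d$ has rank at most $d-2$ almost everywhere on the preimage of $K\times\R^{d-2}$. By the area formula, its image meets $K\times\R^{d-2}$ in an $\calH^{d-1}$-null set. The same holds for translates of $K$, and by the bound in (i) such null sets carry no mass.

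\emph{Step 3: an optimal plan.}
Define $\pi_\theta\in\Pi(\mu_\theta,\nu)$ as the sum of three parts.
\begin{itemize}
\item With total mass $\sigma$, send $(S,T+\theta)$ to $(S,U)$, where $U$ is independent of the code and uniform on $[-1-H,-1]$. This fills $\Phi$ uniformly.
\item For each $b$, send the density $1/|Q|$ on $\Delta_b^++\theta e$ to the same density on $\Delta_b^-+\theta e$. Keep the polar angle around $b+\theta e$ and draw the two radii independently.
\item Leave the remaining mass in place.
\end{itemize}
By Lemma~\ref{lem:potential}, $f_0(x-\theta e)-f_0(y-\theta e)=|x-y|$ for $\pi_\theta$-almost every $(x,y)$. So $\pi_\theta$ is optimal and $f_0(\cdot-\theta e)$ is a Kantorovich potential. Only the cost of the first part depends on $\theta$, and $W$ is affine with slope $\sigma$.

\emph{Step 4: all potentials have the same dips.}
Let $f$ be any Kantorovich potential at $\theta$ and put $\tilde f=f(\cdot+\theta e)$. For $x=(s,t)\in K$, the support of $\pi_\theta$ contains the pair $(x+\theta e,(s,-1))$. Thus
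\begin{equation}\label{eq:down}
\tilde f(x-\tau e)=\tilde f(x)-\tau\qquad\text{for }x\in K,\ 0\leq\tau\leq1 .
\end{equation}
For a sink $b$ of level $k$ and $R=r_k/800$, the support also contains the pair $(b-Re+\theta e,b+\theta e)$. Thus $\tilde f(b)=\tilde f(b-Re)-R$.

Suppose that $x=(S,T)$ has a code exposed at level $k$, with sink $b$. By \eqref{eq:tails}, $\tau=T_k+3r_k-T$ lies in $[r_k,3r_k]$, and $|x+\tau e-b|\leq r_k/M_k\leq R/2$. We add the increments of $\tilde f$ along the path
\[
x\ \to\ x+(\tau-R)e\ \to\ b-Re\ \to\ b\ \to\ x+\tau e\ \to\ x+3r_ke .
\]
Their sum is at most $(\tau-R)+R/2-R+R/2+(3r_k-\tau)=3r_k-R$, so
\begin{equation}\label{eq:up}
\frac{\tilde f(x+3r_ke)-\tilde f(x)}{3r_k}\leq1-\frac1{2400}.
\end{equation}

\emph{Step 5: non-differentiability.}
In case (ii), $\sum M_k^{-1}=\infty$ and $\sum M_k^{-2}<\infty$. By \eqref{eq:proba} and the two Borel--Cantelli lemmas, almost every code is exposed at infinitely many levels. In view of \eqref{eq:translate}, \eqref{eq:down} and \eqref{eq:up}, for $m$-almost every $z$ the function $f(g(\cdot,z))$ has left derivative $1$ at $\theta$ and lower right derivative less than $1$. Since $\zeta\geq\sigma m$, this proves (ii).

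In case (i), the absolutely continuous part of $\zeta$ contributes to $F(f,\cdot)$ a differentiable function, by Rademacher's theorem and dominated convergence. The other part contributes $\sigma$ times the function $\theta'\mapsto\int f(x+\theta'e)\,dm(x)$, whose left derivative at $\theta$ is $1$. By \eqref{eq:proba}, the probability of being exposed at level $k$ is at least $1/(8M)$ for every $k\geq2$. All difference quotients of $f$ are at most $1$, so \eqref{eq:up} shows that the right difference quotient of this function with step $3r_k$ is at most $1-1/(19200M)$. This proves (i).
\end{proof}

\subsection{Consequences for WGAN}

In example (ii), a minibatch of $n$ independent samples has all its gradients defined with probability at most $\eta^n$. Neither a change of optimal critic nor a random choice of parameter avoids this, although the loss is affine.

The counterexample of \cite{houdard21} comes from an atom that has to be split, and it is not specific to the Euclidean distance. Ours disappear when the cost is squared. Indeed, keep $g$, $\zeta$ and $\nu$, and take $c(x,y)=|x-y|^2$. A $c$-transform is then semiconcave, hence differentiable outside countably many Lipschitz hypersurfaces \cite{zajicek}, hence $\mu_\theta$-almost everywhere. The loss lies between the dual objective with frozen potential and the primal objective with frozen coupling of $\zeta$ and $\nu$. These two functions agree at $\theta$ and are differentiable there. So the quadratic analogues of \eqref{eq:env} and \eqref{eq:sample} hold at every $\theta$ in both examples.

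\section{Gradient of the un-regularized $1$-Wasserstein cost}\label{sec:positive}

We now prove the matching positive results. Section~\ref{sec:rays} deals with the mass that is moved by an optimal plan. Section~\ref{sec:F} deals with the mass that may stay in place, and differentiates $F$. The gradient formulas follow in Section~\ref{sec:W}.

\subsection{Definitions and a covering estimate}\label{sec:rays}

\begin{definition}
Let $f\in\Lip$, $\ell>0$ and $x\in\calX$. We denote by $V_\ell(x)$ the set of unit vectors $v$ with $f(x-3\ell v)=f(x)-3\ell$, and by $\calT_f$ the set of $x\in\calX$ such that $V_\ell(x)\neq\emptyset$ for some $\ell$. For $0<\delta<1$ and $0<r\leq\ell$, we define the compact set
\[
\Sigma_f(\ell,\delta,r)=\big\{x\in\calX:\ f(x+rv)\leq f(x)+(1-\delta)r\ \text{ for some }v\in V_\ell(x)\big\}.
\]
\end{definition}

If $v\in V_\ell(x)$, then $f$ is affine with slope one on $[x-3\ell v,x]$. In particular $V_\ell(x)$ grows as $\ell$ decreases. The set $\Sigma_f(\ell,\delta,r)$ consists of the points where such a ray cannot be prolonged by a length $r$, even approximately. Elsewhere $f$ is nearly affine. This is a quantitative form of the usual proof of differentiability inside rays \cite{fitzpatrick,santambrogio}.

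\begin{lemma}\label{lem:cone}
If $v\in V_\ell(x)$ and $x\notin\Sigma_f(\ell,\delta,r)$, then for all $h\in\R^d$,
\[
|f(x+h)-f(x)-v\cdot h|\leq\delta r+\frac{|h|^2}{2r}.
\]
\end{lemma}

\begin{proof}
We have $f(x+rv)-|rv-h|\leq f(x+h)\leq f(x-rv)+|rv+h|$. It remains to use $f(x-rv)=f(x)-r$, $f(x+rv)>f(x)+(1-\delta)r$ and $|rv\pm h|\leq r\pm v\cdot h+|h|^2/(2r)$.
\end{proof}

\begin{lemma}[Covering estimate]\label{lem:cover}
The set $\Sigma_f(\ell,\delta,r)$ is covered by at most $Cr^{1-d}$ open balls of radius $2r$, where $C$ depends only on $d$, $\calX$, $\ell$ and $\delta$.
\end{lemma}

\begin{proof}
It suffices to bound the size of a family of points $x_i\in\Sigma_f(\ell,\delta,r)$ at mutual distances at least $2r$. Let $v_i$ be the corresponding directions. Choose $a_i\in\ell\Z$ such that $\tau_i=f(x_i)-a_i\in[\ell,2\ell)$, and put $y_i=x_i-\tau_iv_i$. Then
\begin{equation}\label{eq:ray}
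f(y_i+\tau v_i)=a_i+\tau\qquad\text{for }-\ell\leq\tau\leq\tau_i .
\end{equation}
The $a_i$ take at most $2+\diam(\calX)/\ell$ values, so we may assume that they are all equal.

By \eqref{eq:ray} at $\tau=\pm\ell$ and the Lipschitz bound, $|y_i-y_j\pm\ell(v_i+v_j)|\geq2\ell$ for both signs. Adding the squares gives the classical estimate \cite{caffarelli}
\begin{equation}\label{eq:directions}
\ell\,|v_i-v_j|\leq|y_i-y_j| .
\end{equation}

Put $\varepsilon=\delta r/4$. We claim that $|y_i-y_j|>\varepsilon$ for $i\neq j$. Otherwise, by \eqref{eq:directions}, the points $y_i+\tau v_i$ and $y_j+\tau v_j$ are within distance $3\varepsilon$ for all $\tau\in[0,2\ell]$. Say $\tau_i\leq\tau_j$. From $2r\leq|x_i-x_j|\leq3\varepsilon+\tau_j-\tau_i$ we get $\tau_i+r\leq\tau_j$. Hence
\[
f(x_i+rv_i)\geq f\big(y_j+(\tau_i+r)v_j\big)-3\varepsilon=f(x_i)+r-\tfrac34\delta r,
\]
which contradicts the choice of $v_i$.

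Consider now the points $y_i+n\varepsilon v_i$, for integers $n$ with $0\leq n\varepsilon\leq\ell/2$. Two of them with different $n$ are at distance at least $\varepsilon$, by \eqref{eq:ray}. Two of them with the same $n$ are at distance at least $\varepsilon/2$, by the claim and \eqref{eq:directions}. They all lie within distance $2\ell$ of $\calX$, so there are at most $C\varepsilon^{-d}$ of them. Each index $i$ contributes at least $\ell/(2\varepsilon)$ points, and the result follows.
\end{proof}

\begin{proposition}\label{prop:rays}
Let $f\in\Lip$ and let $\mu$ be a probability measure on $\calX$.
\begin{itemize}
\item[(i)] Under $(\mathrm D_0)$, $\mu(\Sigma_f(\ell,\delta,r))\to0$ as $r\to0$, for all $\ell$ and $\delta$.
\item[(ii)] Under $(\mathrm D_\kappa)$ with $\kappa>1$, $f$ is differentiable $\mu$-almost everywhere on $\calT_f$.
\end{itemize}
\end{proposition}

\begin{proof}
Given a function $\Gamma$ and an integer $n\geq2$, let $G$ be the closed set of points $x$ such that $\mu(B(x,s))\leq\Gamma(s)$ for all $s\leq1/n$, balls being open. A ball of radius $2r$ that meets $G$ lies in a ball of radius $4r$ centered in $G$. For small $r$, Lemma~\ref{lem:cover} thus gives
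\begin{equation}\label{eq:mass}
\mu\big(G\cap\Sigma_f(\ell,\delta,r)\big)\leq Cr^{1-d}\,\Gamma(4r).
\end{equation}

For (i), take $\Gamma(s)=\varepsilon s^{d-1}$. Then $\mu(G)\to1$ as $n\to\infty$, so the upper limit of $\mu(\Sigma_f(\ell,\delta,r))$ is at most $4^{d-1}C\varepsilon$, and $\varepsilon>0$ is arbitrary.

For (ii), take $\Gamma(s)=ns^{d-1}|\log s|^{-\kappa}$. Again $\mu(G)\to1$, and the right-hand side of \eqref{eq:mass} is summable along $r=2^{-k}$. Hence $\mu$-almost every $x$ belongs, for each pair of rationals $\ell,\delta$, to only finitely many sets $\Sigma_f(\ell,\delta,2^{-k})$. Take such an $x$ in $\calT_f$, and $v\in V_\ell(x)$ with $\ell$ rational. For small $h\neq0$, apply Lemma~\ref{lem:cone} with the value $r=2^{-k}$ such that $\sqrt\delta\,r/2<|h|\leq\sqrt\delta\,r$. We get $|f(x+h)-f(x)-v\cdot h|\leq3\sqrt\delta\,|h|$. Since $\delta$ is arbitrarily small, $\nabla f(x)=v$.
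\end{proof}

\subsection{Regularity of $F$}\label{sec:F}

We assume Hypothesis~\ref{hyp:lip} from now on. We shall use Stepanov's theorem \cite[3.1.9]{federer}: a map $\psi$ from $\Theta$ to a Euclidean space such that $\limsup_{\theta'\to\theta}|\psi(\theta')-\psi(\theta)|/|\theta'-\theta|<\infty$ at every $\theta$ is differentiable almost everywhere.

The measures $\mu_\theta$ and $\nu$ may share singular mass, which need not lie on any ray. Let $I_k(x)$ be the half-open dyadic cube of side $2^{-k}$ containing $x$, and set
\[
C_\theta=\Big\{x:\ \nu(I_k(x))>0\text{ for all }k\geq0,\ \ \sup_{k\geq0}\frac{\mu_\theta(I_k(x))}{\nu(I_k(x))}<\infty\Big\}.
\]
The condition $x\in C_\theta$ is jointly Borel in $(\theta,x)$. By the differentiation theorem for measures, $\nu(C_\theta)=1$ and the restriction of $\mu_\theta$ to $C_\theta$ is absolutely continuous with respect to $\nu$.

\begin{definition}
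A parameter $\theta$ is \emph{regular} if $g(\cdot,Z)$ is almost surely differentiable at $\theta$ and if, for every $f\in\Lip$, the function $f(g(\cdot,Z))$ is almost surely differentiable at $\theta$ on the event $\{g_\theta(Z)\in C_\theta\}$.
\end{definition}

As stressed in \cite{houdard21}, the exceptional set of parameters must not depend on $f$, because the potential changes with $\theta$. To achieve this we borrow an idea from the decomposability bundle of \cite{alberti}, and collect at each point the velocities with which samples pass through it.

\begin{lemma}\label{lem:regular}
Almost every $\theta\in\Theta$ is regular.
\end{lemma}

\begin{proof}
Let $d\theta$ be a probability measure on $\Theta$ equivalent to Lebesgue measure. By the theorems of Stepanov and Fubini, $J(\theta,z)=\partial_\theta g(\theta,z)$ exists $d\theta\otimes\zeta$-almost everywhere. Restrict $d\theta\otimes\zeta$ to the set where $g_\theta(z)\in C_\theta$, and let $P$ be its image under $(g,J)$, a measure on $\R^d\times\R^{d\times p}$. Its first marginal is absolutely continuous with respect to $\nu$, so
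\[
P(dx,dJ)=u(x)\,\nu(dx)\,P_x(dJ)
\]
for a Borel density $u$ and a Borel family of probability measures $P_x$. The Borel set $G=\{(x,J):u(x)>0,\ J\in\supp P_x\}$ carries $P$. Hence, for almost every $\theta$, the matrix $J(\theta,Z)$ exists almost surely and
\begin{equation}\label{eq:inG}
\big(g_\theta(Z),J(\theta,Z)\big)\in G\quad\text{almost surely on }\{g_\theta(Z)\in C_\theta\}.
\end{equation}
No function $f$ has been used so far. We show that every such $\theta$ is regular.

Fix $f\in\Lip$. Let $\mathcal J(x)$ be the set of matrices $J$ for which $h\mapsto f(x+Jh)$ is differentiable at $0$. This set is closed. Indeed, $|f(x+Jh)-f(x+J'h)|\leq\|J-J'\|\,|h|$, so along a convergent sequence in $\mathcal J(x)$ the gradients form a Cauchy sequence, and their limit is a gradient for the limit matrix.

Wherever $J(\theta,z)$ exists, $f(g(\cdot,z))$ is differentiable at $\theta$ if and only if $J(\theta,z)\in\mathcal J(g_\theta(z))$. The theorems of Stepanov and Fubini, applied to $f\circ g$, thus show that $J\in\mathcal J(x)$ for $P$-almost every $(x,J)$. As $\mathcal J(x)$ is closed, there is a $\nu$-null Borel set $N$ such that $\supp P_x\subset\mathcal J(x)$ whenever $u(x)>0$ and $x\notin N$. Finally $\mu_\theta(N\cap C_\theta)=0$ for every $\theta$, and \eqref{eq:inG} concludes the proof.
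\end{proof}

\begin{theorem}\label{thm:F}
Let $\theta$ be regular and let $f$ be a Kantorovich potential at $\theta$.
\begin{itemize}
\item[(i)] If $\mu_\theta$ satisfies $(\mathrm D_0)$, then $F(f,\cdot)$ is differentiable at $\theta$.
\item[(ii)] If $\mu_\theta$ satisfies $(\mathrm D_\kappa)$ with $\kappa>1$, then $f(g(\cdot,Z))$ is almost surely differentiable at $\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $X=g_\theta(Z)$ and $J=\partial_\theta g(\theta,Z)$, and choose a random variable $Y$ such that the law of $(X,Y)$ is an optimal plan. Almost surely $Y\in C_\theta$ and $f(X)-f(Y)=|X-Y|$. On the event $\{X\notin C_\theta\}$ we therefore have $X\neq Y$, and $v=(X-Y)/|X-Y|$ belongs to $V_\ell(X)$ whenever $3\ell\leq|X-Y|$. In particular $X\in\calT_f$ there. Claim (ii) follows from Proposition~\ref{prop:rays}(ii) and the chain rule on this event, and from the regularity of $\theta$ on its complement.

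For (i), let $q$ be the gradient of $f(g(\cdot,Z))$ at $\theta$ if $X\in C_\theta$, and $q=J^Tv$ otherwise. For small $h\neq0$, the remainder
\[
R(h)=\frac{|f(g_{\theta+h}(Z))-f(X)-q\cdot h|}{|h|}
\]
is at most $2L_\theta(Z)$. It tends to $0$ almost surely on $\{X\in C_\theta\}$. Fix $\ell>0$, $\Lambda>0$ and $\delta\in(0,1)$, and put $r=|h|/\sqrt\delta$. Consider the event where $X\notin C_\theta$, $|X-Y|\geq3\ell$, $L_\theta(Z)\leq\Lambda$ and $X\notin\Sigma_f(\ell,\delta,r)$. On it, Lemma~\ref{lem:cone} with the increment $Jh$ gives
\[
R(h)\leq\sqrt\delta\,\Big(1+\frac{\Lambda^2}2\Big)+\frac{|g_{\theta+h}(Z)-X-Jh|}{|h|}.
\]
The last term tends to $0$ in $L^1$, and $\Prob(X\in\Sigma_f(\ell,\delta,r))\to0$ by Proposition~\ref{prop:rays}(i). Since $L_\theta(Z)$ is integrable,
\[
\limsup_{h\to0}\E[R(h)]\leq\sqrt\delta\,\Big(1+\frac{\Lambda^2}2\Big)+2\,\E\big[L_\theta(Z)\,\one_{\{0<|X-Y|<3\ell\}\cup\{L_\theta(Z)>\Lambda\}}\big].
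\]
Letting $\delta\to0$, and then $\ell\to0$ and $\Lambda\to\infty$, we get $\E[R(h)]\to0$. So $F(f,\cdot)$ is differentiable at $\theta$ with gradient $\E[q]$.
\end{proof}

\paragraph{Discussion.}
The two thresholds correspond to two modes of convergence. The envelope formula follows once the mass that is badly approximated at scale $2^{-k}$ tends to zero. The sample formula follows once these masses are summable in $k$, which is where the logarithm comes from. Under $(\mathrm D_0)$ alone, the proof shows that finite differences of $f(g_\theta(Z))$ still converge in $L^1$.

\subsection{Differentiation of $W$}\label{sec:W}

\begin{theorem}\label{thm:main}
Let $g$ satisfy Hypothesis~\ref{hyp:lip} and let $\nu$ be any probability measure on $\calX$. For almost every $\theta$ and for every Kantorovich potential $f$ at $\theta$:
\begin{itemize}
\item[(i)] if $\mu_\theta$ satisfies $(\mathrm D_0)$, the envelope formula \eqref{eq:env} holds;
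\item[(ii)] if $\mu_\theta$ satisfies $(\mathrm D_\kappa)$ with $\kappa>1$, the sample formula \eqref{eq:sample} holds.
\end{itemize}
Both statements also hold at every $\theta$ where $g(\cdot,Z)$ is almost surely differentiable and $\mu_\theta$ is singular with respect to $\nu$.
\end{theorem}

\begin{proof}
For $\theta'$ near $\theta$ we have
\[
|W(\theta')-W(\theta)|\leq\E\big[|g_{\theta'}(Z)-g_\theta(Z)|\big]\leq\E[L_\theta(Z)]\,|\theta'-\theta| .
\]
So $W$ is differentiable almost everywhere, by Stepanov's theorem. We conclude with Lemma~\ref{lem:regular}, Theorem~\ref{thm:F} and Lemma~\ref{lem:env}.

For the last assertion, mutual singularity gives $\mu_\theta(C_\theta)=0$, so $\theta$ is regular. Under either size condition $F(f,\cdot)$ is then differentiable at $\theta$. With $Y$ as in the previous proof,
\[
F(f,\theta')\leq W(\theta')\leq\E\big[|g_{\theta'}(Z)-Y|\big],
\]
with equalities at $\theta'=\theta$. The upper bound is differentiable at $\theta$ because $g_\theta(Z)\neq Y$ almost surely. Hence so is $W$, and we conclude as before.
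\end{proof}

In particular, both formulas hold for almost every $\theta$ if the generated measures have lower local dimension larger than $d-1$ almost everywhere. Absolute continuity is therefore not needed, even when nothing is assumed about the target.

\subsection{Back to the Cantor-type example}

Theorem~\ref{thm:example}(i) shows that $o(r^{d-1})$ cannot be replaced by $O(r^{d-1})$ in Theorem~\ref{thm:main}(i), even if one adds the hypothesis that suffices for the quadratic cost. Theorem~\ref{thm:example}(ii) shows that Theorem~\ref{thm:main}(ii) is false for every $\kappa\leq1$.

The second example satisfies $(\mathrm D_0)$. Its envelope formula thus holds for almost every $\theta$, whereas its sample formula holds for none. Differentiating under the expectation is therefore a separate obstruction from the one found in \cite{houdard21}.

The same estimates give a statement about Lipschitz functions alone. Let $\calH^{d-1,\kappa}$ be the Hausdorff measure with gauge $r^{d-1}|\log r|^{-\kappa}$.

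\begin{corollary}\label{cor:hausdorff}
For $f\in\Lip$, let $N_f$ be the set of points $x\in\R^d$ at which $f$ is not differentiable and $f(x)-f(y)=|x-y|$ for some $y\neq x$. Then $\calH^{d-1,\kappa}(N_f)=0$ for every $\kappa>1$, so $N_f$ has Hausdorff dimension at most $d-1$. On the other hand, there is $f\in\Lip$ with $\calH^{d-1,1}(N_f)>0$. For this $f$, the set $N_f$ does not have $\sigma$-finite $\calH^{d-1}$ measure.
\end{corollary}

\begin{proof}
By the end of the proof of Proposition~\ref{prop:rays}, $N_f\cap\calX$ is contained in the union over rational $\ell,\delta$ of the sets $\limsup_k\Sigma_f(\ell,\delta,2^{-k})$. By Lemma~\ref{lem:cover}, each of these sets has, for every large $n$, a cover by balls of radius at most $2^{1-n}$ with gauge sum at most $C\sum_{k\geq n}k^{-\kappa}$. This tends to zero, and the compact set $\calX$ is arbitrary.

For the second claim take $f_0$ in case (ii). By Steps 3 to 5 of the proof of Theorem~\ref{thm:example}, $N_{f_0}$ has full measure for the product of $m$ with Lebesgue measure on $[0,1]^{d-2}$. This product gives mass at most $Cr^{d-1}/|\log r|$ to small balls of radius $r$, so the mass distribution principle applies.
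\end{proof}

\section{Conclusion and discussion}\label{sec:conclusion}

We have determined how far the WGAN gradient formula extends to singular generated distributions without regularization and without any assumption on the target. In the scale $r^{d-1}|\log r|^{-\kappa}$, the envelope formula is guaranteed exactly for $\kappa>0$, and the sample formula exactly for $\kappa>1$. At the critical values they can fail for all parameters and all optimal critics, with a smooth generator and a uniform target.

These conditions are optimal within this scale, but they are not necessary for a particular model. They do not cover Lipschitz generators with latent dimension smaller than $d$. Theorem~\ref{thm:example}(i) shows that no bound $O(r^k)$ with $k\leq d-1$ is enough, so such generators require other information, for instance about the target as in \cite{houdard23}, or a regularization as in \cite{houdard21}.

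We leave two questions open. The first is to find the exact gauge between $\kappa=1$ and $\kappa>1$. The second concerns the latent law, which has a singular part in our examples, as it does in \cite{houdard21}. We do not know whether they can be realized by a Lipschitz generator with uniform or Gaussian noise.

\begin{thebibliography}{10}

\bibitem{alberti}
Giovanni Alberti and Andrea Marchese.
\newblock On the differentiability of Lipschitz functions with respect to measures in the Euclidean space.
\newblock {\em Geometric and Functional Analysis}, 26:1--66, 2016.

\bibitem{arjovsky}
Martin Arjovsky, Soumith Chintala, and L{\'e}on Bottou.
\newblock Wasserstein generative adversarial networks.
\newblock In {\em International Conference on Machine Learning}, pages 214--223, 2017.

\bibitem{caffarelli}
Luis Caffarelli, Mikhail Feldman, and Robert McCann.
\newblock Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs.
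\newblock {\em Journal of the American Mathematical Society}, 15:1--26, 2002.

\bibitem{dephilippis}
Guido De~Philippis and Filip Rindler.
\newblock On the structure of $\mathcal{A}$-free measures and applications.
\newblock {\em Annals of Mathematics}, 184:1017--1039, 2016.

\bibitem{evans}
Lawrence Evans and Wilfrid Gangbo.
\newblock Differential equations methods for the Monge--Kantorovich mass transfer problem.
\newblock {\em Memoirs of the American Mathematical Society}, 137(653), 1999.

\bibitem{federer}
Herbert Federer.
\newblock {\em Geometric Measure Theory}.
\newblock Springer, 1969.

\bibitem{fitzpatrick}
Simon Fitzpatrick.
\newblock Differentiation of real-valued functions and continuity of metric projections.
\newblock {\em Proceedings of the American Mathematical Society}, 91:544--548, 1984.

\bibitem{gangbo}
Wilfrid Gangbo and Robert McCann.
\newblock The geometry of optimal transportation.
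\newblock {\em Acta Mathematica}, 177:113--161, 1996.

\bibitem{gigli}
Nicola Gigli.
\newblock On the inverse implication of Brenier--McCann theorems and the structure of $(\mathcal{P}_2(M),W_2)$.
\newblock {\em Methods and Applications of Analysis}, 18:127--158, 2011.

\bibitem{houdard21}
Antoine Houdard, Arthur Leclaire, Nicolas Papadakis, and Julien Rabin.
\newblock On the existence of optimal transport gradient for learning generative models.
\newblock {\em arXiv preprint arXiv:2102.05542}, 2021.

\bibitem{houdard23}
Antoine Houdard, Arthur Leclaire, Nicolas Papadakis, and Julien Rabin.
\newblock On the gradient formula for learning generative models with regularized optimal transport costs.
\newblock {\em Transactions on Machine Learning Research}, 2023.

\bibitem{le}
Tam Le.
\newblock Convergence of empirical subgradients for optimal transport-based objectives.
\newblock {\em arXiv preprint arXiv:2605.28134}, 2026.

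\bibitem{mattila}
Pertti Mattila.
\newblock {\em Geometry of Sets and Measures in Euclidean Spaces}.
\newblock Cambridge University Press, 1995.

\bibitem{milne}
Tristan Milne, {\'E}tienne Bilocq, and Adrian Nachman.
\newblock A new method for determining Wasserstein 1 optimal transport maps from Kantorovich potentials, with deep learning applications.
\newblock {\em arXiv preprint arXiv:2211.00820}, 2022.

\bibitem{santambrogio}
Filippo Santambrogio.
\newblock {\em Optimal Transport for Applied Mathematicians}.
\newblock Birkh{\"a}user, 2015.

\bibitem{zajicek}
Lud\v{e}k Zaj{\'\i}\v{c}ek.
\newblock On the differentiation of convex functions in finite and infinite dimensional spaces.
\newblock {\em Czechoslovak Mathematical Journal}, 29:340--348, 1979.

\end{thebibliography}

\end{document}
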